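# A Short Proof of the Asymptotic Normality of the Conditional Mode Estimator for Functional Data Under Random Censorship

Claude

*Autonomous unpublished manuscript*

## Abstract

Akkal, Rabhi and Keddani (2021) stated a central limit theorem for the kernel conditional mode of a right-censored response, given a functional covariate, under ergodic sampling. The statement is false with its printed bandwidth condition. We prove its conclusion, with the same normalization and variance, under corrected hypotheses. These include $nh_H^5\phi(h_K)\to\infty$, undersmoothing, a centred Lipschitz kernel with a moment condition, and a search set below the upper end of the observed times. One weighted integral gives the consistency, the rate and the linearization of the estimator together. No second derivative of the estimator, covering argument or exponential inequality is needed, and the Kaplan–Meier weights are handled by a binomial identity. The companion limit theorem for the conditional density, also with undersmoothing, is proved on the way.

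**Keywords:** Asymptotic normality; Censored data; Conditional mode; Ergodic processes; Functional data; Kaplan–Meier weights

**MSC 2010 No.:** 62G20, 62G07, 62N01, 62M10

## 1. Introduction

A lifetime is often known only to exceed a censoring time, and the information available for predicting it may be a whole curve. The most likely value of the lifetime given that curve is the conditional mode. It is estimated by maximizing a kernel estimate of the conditional density in which the uncensored observations are reweighted.

Parzen (1962) proved the asymptotic normality of the kernel mode for complete independent data, and Eddy (1980) and Romano (1988) refined his result. For the conditional mode, Ezzahrioui and Ould-Saïd (2008) treated functional covariates, and Khardani et al. (2010) treated censored responses. Laïb and Louani (2010) developed a martingale framework for functional ergodic data, in which Ling et al. (2016) studied the mode with missing responses. Akkal et al. (2021), called ARK below, combined this framework with censoring. Their main result is the central limit theorem for the mode (their Theorem 4.3), which they derive from one for the density (their Theorem 4.2).

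The usual proof, which ARK follow, goes back to Parzen. It needs three results:

1. uniform convergence of the density estimate, to locate the maximizer;
2. a limit law for the first derivative of the estimate;
3. locally uniform convergence of its second derivative.

Censoring adds a uniform rate for the Kaplan–Meier estimator. Eddy (1980) avoids the second derivative through weak convergence of a localized process, but the maximizer must then be confined to the shrinking neighbourhood. Yamasaki and Tanaka (2023) point to this difficulty and keep twice differentiable kernels.

We replace the first and third steps by the inequality

$$
\sup_{x\in\mathbb R}\frac{1}{1+x^2}\left|\int_0^x D(s)\,ds\right|\le\int_{\mathbb R}\frac{|D(s)|}{1+s^2}\,ds, \tag{1}
$$

which holds because $|s|\le|x|$ in the left-hand integral. We apply it to the increment of the rescaled first derivative of the stochastic error. The expectation of the right side involves only one point $s$ at a time. It tends to zero by a variance bound and the continuity of translation in $L^2$. For the same reason, a first-moment bound on a single Kaplan–Meier weight is enough. The only limit theorems we quote are the ergodic theorem and the martingale central limit theorem.

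ARK's theorem cannot be proved as printed. Their condition (A0) makes the normalizing factor tend to zero, while the estimation error is bounded. We therefore prove their conclusion under corrected hypotheses. Remark 3.1 lists the changes, and Section 5 gives counterexamples to the printed statements. Their almost sure rates and confidence bands are neither used nor reproved here.

Several ingredients are borrowed. Lemma 4.1 is the small-ball computation of Laïb and Louani (2010). The binomial structure of the product-limit estimator goes back to Kaplan and Meier (1958), and its martingale form is in Gill (1980). We combine it with the standard comparison of the $L^1$, Hellinger and Kullback–Leibler distances. Bounding a supremum by an integral of a derivative is a classical Sobolev-type device. Remainder bounds with a quadratic weight occur in Kim and Pollard (1990), where they come from maximal inequalities on shells. The final completion of the square is as in Pollard (1985). Our contribution is the reduction of the whole proof to pointwise moments, through (1) and Lemma 4.2.

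Section 2 describes the estimator and Section 3 gives the hypotheses. Section 4 contains the theorems and their proofs, and Section 5 the counterexamples.

Throughout, $(Z_i,T_i)_{i\ge1}$ is a stationary ergodic sequence in $E\times[0,\infty)$, where $(E,d)$ is a semi-metric space. The conditional density of $T_1$ given $Z_1=z'$ is $\varphi(\cdot|z')$, and it vanishes on $(-\infty,0)$. We fix $z\in E$ and a compact set $\mathcal S\subset\mathbb R$, and write

$$
\varphi(t)=\varphi(t|z),\qquad \theta=\arg\max_{t\in\mathcal S}\varphi(t).
$$

## 2. The Model

The censoring times $C_i\ge0$ are i.i.d. with distribution function $G$, and $\bar G=1-G$. One observes $Z_i$, $X_i=\min(T_i,C_i)$ and $\delta_i=\mathbf 1_{\{T_i\le C_i\}}$ for $i\le n$. Let $X_{(k)}$ be the ordered times and $\delta_{(k)}$ their indicators. The Kaplan–Meier weights are

$$
\widehat W_i=\frac{\delta_i}{\bar G_n(X_i-)},\qquad 
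\bar G_n(t-)=\prod_{k:\,X_{(k)}<t}\left(1-\frac{1-\delta_{(k)}}{n-k+1}\right).
$$

Almost surely these are ARK's weights, except at the largest observation, where their formula divides by zero.

Let $K$ be a kernel, $H$ a distribution function with density $L=H'$, and $h_K$ and $h=h_H$ two bandwidths. With $\Delta_i=K(d(z,Z_i)/h_K)$, the density estimator is

$$
\widehat\varphi_n(t)=\frac{\sum_{i=1}^n\Delta_i\widehat W_i\,L((t-X_i)/h)}{h\sum_{i=1}^n\Delta_i}. \tag{2}
$$

The mode estimator $\widehat\theta$ is any measurable maximizer of $\widehat\varphi_n$ on $\mathcal S$. Since $\widehat W_i=0$ unless $X_i=T_i$, we may replace $X_i$ by $T_i$ in (2). We work on the event that the denominator is positive, whose probability tends to one by Lemma 4.1.

## 3. Notations and Hypotheses

Let $\mathcal F_i=\sigma((Z_k,T_k):k\le i)$ and $\mathcal G_i=\mathcal F_i\vee\sigma(Z_{i+1})$. Put

$$
F_z(u)=\mathbb P(d(z,Z_1)\le u),\qquad F_z^{\mathcal F_{i-1}}(u)=\mathbb P(d(z,Z_i)\le u\,|\,\mathcal F_{i-1}).
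$$

The letter $c$ denotes a constant that may change from line to line, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$. Asymptotic bounds are meant for large $n$. We keep ARK's labels for comparison. The following hypotheses are in force throughout.

**(H0)** There are a positive function $\phi$ with $\phi(0+)=0$, a constant $f_1=f_1(z)>0$ and a function $\varsigma_0$ such that, as $u\to0$ and $n\to\infty$,

$$
F_z(u)=O(\phi(u)),\qquad \frac1{n\phi(u)}\sum_{i=1}^nF_z^{\mathcal F_{i-1}}(u)\to f_1\ \text{ a.s.},\qquad \frac{\phi(su)}{\phi(u)}\to\varsigma_0(s)\quad(0<s\le1).
$$

We write $N=n\phi(h_K)$.

**(H1)** There are $\alpha_1,\alpha_2>0$ such that, for $t\in\mathcal S$, $y\in\mathbb R$ and $z'$ in a ball around $z$,

$$
|\varphi(y|z')-\varphi(t)|\le c\left(d(z,z')^{\alpha_1}+|y-t|^{\alpha_2}\right).
$$

**(H3)** $L$ is a Lipschitz probability density and $\int|v|^{\alpha_2}L(v)\,dv<\infty$. We write $L'=H^{(2)}$ for a bounded Borel version of its almost everywhere derivative.

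**(H4)** Given $\mathcal G_{i-1}$, the variable $T_i$ has density $\varphi(\cdot|Z_i)$.

**(H6)** $K$ vanishes outside $[0,1]$, is nonnegative and continuous on $[0,1]$, and has a bounded negative derivative on $(0,1)$. Moreover $M_1>0$, where

$$
M_j=K^j(1)-\int_0^1(K^j)'(s)\,\varsigma_0(s)\,ds.
$$

**(H7)** $h_K\to0$, $h\to0$ and $Nh\to\infty$.

**(H8)** The sequences $(C_i)$ and $(Z_i,T_i)$ are independent.

**(A1)** $G$ is continuous, and $\mathbb P(X_1>\tau)>0$ for some $\tau>\max\mathcal S$.

For the mode we also use the following conditions.

**(H2)** $\theta$ is the unique maximizer of $\varphi$ on $\mathcal S$ and is interior to $\mathcal S$. The function $\varphi$ is $\mathcal C^2$ near $\theta$, and $\kappa:=-\varphi''(\theta)>0$.

**(A2)** $\varphi''$ is Hölder continuous of order $\alpha_0>0$ near $\theta$.

**(A3′)** $\int|v|^{2+\alpha_0}|L'(v)|\,dv<\infty$ and $\int vL(v)\,dv=0$.

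**(A0′)** $Nh^5\to\infty$ and $Nh\,(h_K^{\alpha_1}+h^{2+\alpha_0})^2\to0$.

**Remark 3.1.** These hypotheses differ from ARK's in three ways.

*Corrections.* Condition (A0′) replaces their condition $Nh^3\to0$. Condition (A3′) adds centring and asks for more decay of $L'$ than their (A3). It holds for the Gaussian kernel and for all centred, compactly supported Lipschitz kernels, including the Epanechnikov and biweight kernels. Theorem 4.1 below also contains an undersmoothing condition that ARK omit. If $\phi$ is continuous and increasing, (A0′) is met by taking $h_K^{\alpha_1}=h^{2+\alpha_0}$ and $Nh^{5+\alpha_0}=1$.

*Tacit conditions made explicit.* Their variance formula requires $f_1M_1>0$, and their first-order condition requires an interior mode. The bound involving $\tau$ is the usual condition for estimating $1/\bar G$ on $\mathcal S$; see Chaouch et al. (2016). They print the Hölder condition for $y\in\mathcal S$, but use it for all real $y$ in their inequality (9), as we do. Their (H4), read for all real $t$, is equivalent to ours. Indeed, its case $m=1$ says that two conditional laws have the same convolution with $h^{-1}L(\cdot/h)$, and one lets $h\to0$.

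*Conditions dropped.* We do not use their (H0)(e), (H1)(a) or (H5), the logarithm in their (H7), or the differentiability of $G$.

## 4. Main Results

We use the following special case of Hall and Heyde (1980, Corollary 3.1).

> Let $(\zeta_{ni})_{i\le n}$ be martingale differences for a fixed filtration $(\mathcal H_i)$, with $|\zeta_{ni}|\le\epsilon_n$ for constants $\epsilon_n\to0$. If $\sum_i\mathbb E[\zeta_{ni}^2|\mathcal H_{i-1}]$ tends in probability to a constant $s^2$, then $\sum_i\zeta_{ni}\xrightarrow{\mathcal D}\mathcal N(0,s^2)$.

### 4.1. Asymptotic normality of the conditional density

**Theorem 4.1.** *Assume (H0), (H1), (H3), (H4), (H6)–(H8) and (A1). If $Nh\,(h_K^{\alpha_1}+h^{\alpha_2})^2\to0$, then for every $t\in\mathcal S$,*

$$
\sqrt{nh_H\phi(h_K)}\,\big(\widehat\varphi_n(t)-\varphi(t)\big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2),\qquad 
\sigma^2=\frac{M_2}{M_1^2}\,\frac{\varphi(t|z)}{\bar G(t)f_1(z)}\int (H'(v))^2\,dv.
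$$

**Proof:**

The undersmoothing condition is used only in the last paragraph of this proof, so everything before that paragraph is also available for the mode.

Set $\mathcal H_i=\mathcal G_i\vee\sigma(C_1,\dots,C_i)$, so that $\Delta_i$ is $\mathcal H_{i-1}$-measurable. Define

$$
W_i=\frac{\delta_i\mathbf 1_{\{T_i\le\tau\}}}{\bar G(T_i)},\qquad \varphi_\tau(y|z')=\varphi(y|z')\mathbf 1_{\{y\le\tau\}},
$$

with $0/0=0$. By (A1) and (H1), both are uniformly bounded, the second for $z'$ near $z$. The inequality in (H1) also holds for $\varphi_\tau$, because $y-t$ is bounded away from zero when $y>\tau$ and $t\in\mathcal S$.

For a bounded integrable function $g$ and $t\in\mathbb R$, write $a_i=g((t-T_i)/h)$. Integrating out $C_i$ by (H8), and then $T_i$ by (H4), gives

$$
\mathbb E[(W_ia_i)^j|\mathcal H_{i-1}]=h\int g^j(v)\,\frac{\varphi_\tau(t-hv|Z_i)}{\bar G(t-hv)^{j-1}}\,dv,\qquad j=1,2. \tag{3}
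$$

Using this version of the conditional expectation, put

$$
U_n(t,g)=\frac1{\sqrt{Nh}}\sum_{i=1}^n\Delta_i\big(W_ia_i-\mathbb E[W_ia_i|\mathcal H_{i-1}]\big),\qquad
V_n(t,g)=\frac1{\sqrt{Nh}}\sum_{i=1}^n\Delta_i(\widehat W_i-W_i)a_i,
$$

and

$$
\psi_n=\frac1N\sum_{i=1}^n\Delta_i,\qquad q_n(y)=\frac{\sum_i\Delta_i\varphi_\tau(y|Z_i)}{\sum_i\Delta_i},\qquad m_n(t)=\int L(v)\,q_n(t-hv)\,dv.
$$

Then (2) and (3) give the exact decomposition

$$
\sqrt{Nh}\,\psi_n\big(\widehat\varphi_n(t)-m_n(t)\big)=U_n(t,L)+V_n(t,L). \tag{4}
$$

The function $q_n$ is an average of functions $\varphi_\tau(\cdot|z')$ with $d(z,z')\le h_K$. Hence $0\le q_n\le c$, and (H1) and (H3) give

$$
\sup_{t\in\mathcal S}|m_n(t)-\varphi(t)|\le c\,(h_K^{\alpha_1}+h^{\alpha_2}). \tag{5}
$$

Three lemmas control the terms of (4).

**Lemma 4.1.** *For $j=1,2$, we have $\mathbb E\Delta_1^j\le c\,\phi(h_K)$ and $N^{-1}\sum_i\Delta_i^j\xrightarrow{\mathbb P}M_jf_1$.*

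**Proof:**

Since $\Delta_i\le c\,\mathbf 1_{\{d(z,Z_i)\le h_K\}}$, every moment of $\Delta_i$ is $O(\phi(h_K))$. The martingale sum $N^{-1}\sum_i(\Delta_i^j-\mathbb E[\Delta_i^j|\mathcal F_{i-1}])$ therefore has variance $O(1/N)$. With $\Phi_n(s)=N^{-1}\sum_iF_z^{\mathcal F_{i-1}}(sh_K)$, Fubini's theorem gives

$$
\frac1N\sum_{i=1}^n\mathbb E[\Delta_i^j|\mathcal F_{i-1}]=K^j(1)\Phi_n(1)-\int_0^1(K^j)'(s)\,\Phi_n(s)\,ds.
$$

By (H0), almost surely $\Phi_n(s)\to f_1\varsigma_0(s)$ and $0\le\Phi_n(s)\le\Phi_n(1)\to f_1$. Dominated convergence concludes. ■

**Lemma 4.2.** *Let $\mathcal F_\infty=\sigma((Z_k,T_k):k\ge1)$ and $n_i=\#\{k\le n:T_k\ge T_i\}$. Then $\mathbb E[\widehat W_i|\mathcal F_\infty]\le1$. On $\{\bar G(T_i)>0\}$,*

$$
\mathbb E\left[\Big|\widehat W_i-\frac{\delta_i}{\bar G(T_i)}\Big|\;\middle|\;\mathcal F_\infty\right]\le\frac2{\sqrt{n_i\bar G(T_i)}}.
$$

**Proof:**

By (H4), (H8) and the continuity of $G$, there are almost surely no ties among the lifetimes and censoring times. Condition on $\mathcal F_\infty$ and relabel so that $0=T_0<T_1<\dots<T_n$. The $C_l$ remain i.i.d., and $n_i=n-i+1$. Put $\gamma_k=\bar G(T_k)$. If $\gamma_i=0$, then $\widehat W_i=0$ almost surely, so assume $\gamma_i>0$.

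For $1\le k\le i$, let $p_k=\gamma_k/\gamma_{k-1}$ and

$$
Y_k=\#\{l\ge k:\ l\ne i,\ C_l\ge T_{k-1}\},\qquad B_k=\#\{l\ge k:\ l\ne i,\ C_l\ge T_k\}.
$$

On $\{\delta_i=1\}$, censorings between $T_{k-1}$ and $T_k$ reduce the number at risk from $Y_k+1$ to $B_k+1$. The corresponding Kaplan–Meier factors telescope to $(B_k+1)/(Y_k+1)$. Thus

$$
\widehat W_i=\frac{\delta_i}{\gamma_i}R,\qquad R=\prod_{k=1}^iR_k,\qquad R_k=p_k\,\frac{Y_k+1}{B_k+1}.
$$

The variable $R$ is independent of $\delta_i$, and $\mathbb E\delta_i=\gamma_i$. It therefore suffices to bound $\mathbb ER$ and $\mathbb E|R-1|$.

For $B\sim\mathrm{Bin}(m,p)$, the binomial theorem gives

$$
\mathbb E\,\frac{(m+1)p}{B+1}=1-(1-p)^{m+1}\le1. \tag{6}
$$

The variables $\min(C_l,T_{k-1})$, $l\ne i$, determine $Y_k$ and $R_1,\dots,R_{k-1}$. Given them, $B_k\sim\mathrm{Bin}(Y_k,p_k)$. Successive conditioning and (6) yield $\mathbb ER\le1$.

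Also $Y_k\sim\mathrm{Bin}(n-k,\gamma_{k-1})$. Using $-\log x\le1/x-1$, the conditional mean of $B_k$, and (6) again, we obtain

$$
-\mathbb E\log R\le\sum_{k=1}^i\mathbb E\Big(\frac1{R_k}-1\Big)
=\sum_{k=1}^i\mathbb E\,\frac{p_k^{-1}-1}{Y_k+1}
\le\sum_{k=1}^i\frac{\gamma_k^{-1}-\gamma_{k-1}^{-1}}{n-k+1}\le\frac1{n_i\gamma_i}.
$$

Finally, $(\sqrt R-1)^2\le R-1-\log R$, so the Cauchy–Schwarz inequality gives

$$
(\mathbb E|R-1|)^2\le\mathbb E(\sqrt R+1)^2\;\mathbb E(\sqrt R-1)^2\le\frac4{n_i\gamma_i}.\qquad■
$$

**Lemma 4.3.** *There are events $A_n$ with $\mathbb P(A_n)\to1$ such that the following hold for every bounded integrable $g$.*

*(i) $\mathbb E\,U_n(t,g)^2\le c\|g\|_2^2$, with $c$ independent of $n$, $t\in\mathbb R$ and $g$.*

*(ii) For $t\in\mathcal S$, $U_n(t,g)\xrightarrow{\mathcal D}\mathcal N\big(0,\,M_2f_1\varphi(t)\|g\|_2^2/\bar G(t)\big)$.*

*(iii) If $p\ge\alpha_2$, $\int|v|^p|g(v)|\,dv<\infty$ and $Nh^{1+2p}\to0$, then*

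$$
\sup_{t\le\max\mathcal S}\mathbb E\big[|V_n(t,g)|\mathbf 1_{A_n}\big]\to0.
$$

**Proof:**

The summands of $U_n(t,g)$ are martingale differences for $(\mathcal H_i)$, bounded by $c\sup|g|/\sqrt{Nh}$. By (3), their conditional variances add up to

$$
\frac1N\sum_{i=1}^n\Delta_i^2\left\{\int g^2(v)\frac{\varphi_\tau(t-hv|Z_i)}{\bar G(t-hv)}\,dv-h\Big(\int g(v)\varphi_\tau(t-hv|Z_i)\,dv\Big)^2\right\}.
$$

When $\Delta_i\neq0$, the expression in braces is at most $c\|g\|_2^2$. With Lemma 4.1, this proves (i). For $t\in\mathcal S$, that expression tends to $\varphi(t)\|g\|_2^2/\bar G(t)$, uniformly over $d(z,Z_i)\le h_K$, by (H1), the continuity of $G$ and dominated convergence. Lemma 4.1 and the martingale central limit theorem give (ii).

Let $A_n\in\mathcal F_\infty$ be the event that at least $n\mathbb P(T_1>\tau)/2$ of $T_1,\dots,T_n$ exceed $\tau$. By (A1) and the ergodic theorem, $\mathbb P(A_n)\to1$. On $A_n$, Lemma 4.2 gives

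$$
\mathbb E\big[|\widehat W_i-W_i|\,\big|\,\mathcal F_\infty\big]\le c\,n^{-1/2}\mathbf 1_{\{T_i\le\tau\}}+\mathbf 1_{\{T_i>\tau\}}.
$$

Let $t\le\max\mathcal S$ and $d(z,z')\le h_K$. For $y\le\tau$ we have $\varphi(y|z')\le c$. For $y>\tau$, (H1) at the point $\max\mathcal S$ gives $\varphi(y|z')\le c(y-\max\mathcal S)^p\le c|y-t|^p$. Consequently,

$$
\mathbb E\big[|V_n(t,g)|\mathbf 1_{A_n}\big]\le c\,\frac{nh\,\mathbb E\Delta_1}{\sqrt{Nh}}\int|g(v)|\big(n^{-1/2}+|hv|^p\big)dv
=O\Big(\sqrt{h\phi(h_K)}+\sqrt{Nh^{1+2p}}\Big),
$$

uniformly in $t$. This proves (iii). ■

To finish the proof of Theorem 4.1, apply Lemma 4.3 with $g=L$ and $p=\alpha_2$. In (4), the term $V_n$ tends to zero in probability, $U_n$ has the limit in (ii), and $\psi_n\to M_1f_1$ in probability. The bias (5) is $o((Nh)^{-1/2})$. Slutsky's lemma gives the result. ■

### 4.2. Asymptotic normality of the conditional mode

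**Theorem 4.2.** *Assume (H0)–(H4), (H6)–(H8), (A0′), (A1), (A2) and (A3′). Then*

$$
\sqrt{\frac{nh_H^3\phi(h_K)}{\varrho^2}}\,\big(\widehat\theta-\theta\big)\xrightarrow{\mathcal D}\mathcal N(0,1),
$$

*where*

$$
\varrho^2=\frac{M_2}{M_1^2}\,\frac{\varphi(\theta|z)}{\bar G(\theta)f_1(z)\big(\varphi^{(2)}(\theta|z)\big)^2}\int\big(H^{(2)}(v)\big)^2dv.
$$

This is ARK's variance, with their free variable $t$ set equal to $\theta$.

**Proof:**

Put

$$
r=(Nh^3)^{-1/2},\qquad I_n=\{x:\theta+rx\in\mathcal S\},\qquad \xi_n=U_n(\theta,L')/\psi_n.
$$

Then $rh=(Nh)^{-1/2}$ and $r/h=(Nh^5)^{-1/2}\to0$. The function $L'$ is bounded and, by (A3′), integrable. Lemmas 4.1 and 4.3(ii) therefore give $\xi_n/\kappa\xrightarrow{\mathcal D}\mathcal N(0,\varrho^2)$. It remains to show that

$$
\widehat x:=(\widehat\theta-\theta)/r=\xi_n/\kappa+o_{\mathbb P}(1).
$$

Write $\widehat\varphi_n=\varphi+e_n+b_n$, with stochastic error $e_n=\widehat\varphi_n-m_n$ and bias $b_n=m_n-\varphi$. We expand both on the whole of $\mathcal S$.

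**Lemma 4.4.** *We have*

$$
\sup_{x\in I_n}\frac{\big|r^{-2}\big(e_n(\theta+rx)-e_n(\theta)\big)-\xi_nx\big|}{1+x^2}\xrightarrow{\mathbb P}0.
$$

**Proof:**

For $\theta+rs\le\max\mathcal S$, set

$$
D_n(s)=U_n(\theta+rs,L')-U_n(\theta,L')+V_n(\theta+rs,L'),
$$

and set $D_n(s)=0$ otherwise. Since $L$ is an indefinite integral of $L'$, identity (4) and Fubini's theorem give

$$
r^{-2}\big(e_n(\theta+rx)-e_n(\theta)\big)-\xi_nx=\frac1{\psi_n}\int_0^xD_n(s)\,ds,\qquad x\in I_n.
$$

Now $U_n(\theta+rs,L')=U_n(\theta,L'(\cdot+sr/h))$, and $U_n$ is linear in $g$. Apply Lemma 4.3(i) to $g=L'(\cdot+sr/h)-L'$. Apply Lemma 4.3(iii) to $g=L'$ with $p=2+\alpha_0$; here $p\ge\alpha_2$, since $\alpha_2>1$ would make $\varphi$ constant near $\theta$. We obtain

$$
\mathbb E\left[\mathbf 1_{A_n}\int\frac{|D_n(s)|}{1+s^2}\,ds\right]\le c\int\frac{\|L'(\cdot+sr/h)-L'\|_2}{1+s^2}\,ds+o(1).
$$

The numerator on the right is at most $2\|L'\|_2$. It tends to zero for each $s$, because $r/h\to0$ and translation is continuous in $L^2$. So the right side tends to zero by dominated convergence. Inequality (1), Markov's inequality and Lemma 4.1 finish the proof. ■

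**Lemma 4.5.** *There are constants $\epsilon_n\to0$ such that*

$$
r^{-2}|b_n(\theta+rx)-b_n(\theta)|\le\epsilon_n(1+x^2)\qquad\text{for all }x\in I_n.
$$

**Proof:**

Choose $\epsilon>0$ so that $[\theta-2\epsilon,\theta+2\epsilon]$ lies in $\mathcal S$ and (A2) holds on it. For $|t-\theta|\le\epsilon$ and all real $u$,

$$
\big|q_n(t+u)-\varphi(t)-u\varphi'(t)-\tfrac12u^2\varphi''(t)\big|\le c\,\big(h_K^{\alpha_1}+|u|^{2+\alpha_0}\big). \tag{7}
$$

For $|u|\le\epsilon$ this follows from (H1) and Taylor's formula. For $|u|>\epsilon$ the left side is at most $cu^2$, because $q_n$ is bounded.

By (A3′), $v^2L(v)\le\int_{|y|\ge|v|}y^2|L'(y)|\,dy\to0$ as $|v|\to\infty$. Integration by parts then gives

$$
\int L'(v)\,dv=0,\qquad\int vL'(v)\,dv=-1,\qquad\int v^2L'(v)\,dv=0.
$$

Insert (7), with $u=-hv$, in $m_n'(t)=h^{-1}\int L'(v)q_n(t-hv)\,dv$. By (A0′),

$$
\sup_{|t-\theta|\le\epsilon}|b_n'(t)|\le c\,h^{-1}\big(h_K^{\alpha_1}+h^{2+\alpha_0}\big)=o(r).
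$$

This proves the claim when $|rx|\le\epsilon$. When $|rx|>\epsilon$, we have $r^{-2}\le x^2/\epsilon^2$, and the claim follows from (5). ■

We return to the theorem. The point $\widehat x$ maximizes $\Gamma_n(x)=r^{-2}(\widehat\varphi_n(\theta+rx)-\widehat\varphi_n(\theta))$ on $I_n$. By the two lemmas,

$$
\Gamma_n(x)=\frac{\varphi(\theta+rx)-\varphi(\theta)}{r^2}+\xi_nx+o_{\mathbb P}(1)(1+x^2), \tag{8}
$$

where $o_{\mathbb P}(1)$ is uniform on $I_n$.

By (H2), continuity and compactness, there is $c_0>0$ such that $\varphi(t)-\varphi(\theta)\le-c_0(t-\theta)^2$ on $\mathcal S$. Hence

$$
0\le\Gamma_n(\widehat x)\le-c_0\widehat x^{\,2}+\xi_n\widehat x+o_{\mathbb P}(1)(1+\widehat x^{\,2}),
$$

so $\widehat x=O_{\mathbb P}(1)$. The point $\xi_n/\kappa$ is also $O_{\mathbb P}(1)$, and it lies in $I_n$ with probability tending to one. At both points the first term of (8) equals $-\kappa x^2/2+o_{\mathbb P}(1)$. Therefore, with probability tending to one,

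$$
0\le\Gamma_n(\widehat x)-\Gamma_n(\xi_n/\kappa)=-\frac\kappa2\big(\widehat x-\xi_n/\kappa\big)^2+o_{\mathbb P}(1).
$$

Thus $\widehat x=\xi_n/\kappa+o_{\mathbb P}(1)$, and the theorem is proved. ■

**Remark 4.1.** The same proof gives two variants.

(a) Suppose also that $|\varphi'(t|z')-\varphi'(t)|\le c\,d(z,z')^{\alpha_1}$ for $(t,z')$ near $(\theta,z)$. Then (7) holds with $q_n(t)$ in place of $\varphi(t)$ and $h_K^{\alpha_1}|u|$ in place of $h_K^{\alpha_1}$. So $h_K^{\alpha_1}$ may be replaced by $h\,h_K^{\alpha_1}$ in (A0′).

(b) The moment condition in (A3′) may be reduced to $\int v^2|L'(v)|\,dv<\infty$, which for a unimodal $L$ only says that its mean exists. One then replaces $h^{2+\alpha_0}$ in (A0′) by $\int\omega(hv)|L'(v)|\,dv$, where $\omega(u)=\min(u^2,|u|^{2+\alpha_0})$. Indeed, both (7) and the tail bound in the proof of Lemma 4.3(iii) hold with $\omega$ in place of the power $2+\alpha_0$.

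## 5. Counterexamples to the Uncorrected Statements

All the examples use one model. Let $E=[0,1]$ with its usual distance, $z=0$ and $\mathcal S=[1/4,3/4]$. Take all variables independent, with $Z_i$ uniform, $T_i$ of density $6t(1-t)$ on $[0,1]$, and $C_i$ of smooth density supported in $[2,3]$. Let $K(u)=3/2-u$ on $[0,1]$, and let $L$ be a smooth even density supported in $[-1,1]$. Put $h_K=h$.

Then $\phi(u)=u$, $N=nh$ and $\theta=1/2$. All hypotheses of ARK and of Section 3 that do not concern the bandwidths hold, with $\alpha_0=\alpha_2=1$, any $\alpha_1$, and $\tau=7/8$. Every bandwidth below also satisfies ARK's (H7). For $h<1/8$ and $t\in\mathcal S$,

$$
V_n(t,L)=0,\qquad \varphi(t)=\tfrac32-6(t-\theta)^2,\qquad b_n(t)=-6h^2\int v^2L(v)\,dv.
$$

**Example 5.1 (the printed bandwidth condition).** Take $h=n^{-1/3}$, so that ARK's condition $Nh^3\to0$ holds. Since $|\widehat\theta-\theta|\le1$, we have $\sqrt{Nh^3}(\widehat\theta-\theta)\to0$. This contradicts their Theorem 4.3.

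**Example 5.2 (reversing that condition is not enough).** Suppose $Nh^3\to\infty$ and $Nh^5\to0$, as for $h=n^{-1/5}$. Then $h/r\to0$. Put

$$
\Lambda_n(x)=\frac hr\,U_n(\theta+rx,L),\qquad w_n(x)=\frac{\Lambda_n(x)}{1+x^2}.
$$

Since $\Lambda_n'(x)=U_n(\theta+rx,L')$, Lemma 4.3(i) gives $\mathbb E\Lambda_n(x)^2\le c(h/r)^2$ and $\mathbb E\Lambda_n'(x)^2\le c$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\sup_xw_n(x)^2\le2\int\mathbb E|w_n(x)w_n'(x)|\,dx\le c\,h/r\to0.
$$

By (4), uniformly on $I_n$,

$$
\Gamma_n(x)=-6x^2+\frac{\Lambda_n(x)-\Lambda_n(0)}{\psi_n}=-6x^2+o_{\mathbb P}(1)(1+x^2).
$$

Now $\Gamma_n(\widehat x)\ge0$ forces $\widehat x\to0$ in probability, so the limit is again degenerate. In particular, the exponent $5$ in (A0′) cannot be lowered.

**Example 5.3 (undersmoothing).** Take $h=n^{-1/7}$, so that $Nh^5\to\infty$. By (4),

$$
\sqrt{Nh}\,\big(\widehat\varphi_n(t)-\varphi(t)\big)=O_{\mathbb P}(1)-6\sqrt{Nh^5}\int v^2L(v)\,dv\xrightarrow{\mathbb P}-\infty.
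$$

Thus ARK's Theorem 4.2 fails without a condition on the bias.

**Example 5.4 (centring).** Keep $h=n^{-1/7}$, which satisfies (A0′) with $\alpha_1=3$. Replace $L$ by $L(\cdot-\mu)$, where $\mu\neq0$. For large $n$, we now have $b_n(t)-b_n(\theta)=12\mu h(t-\theta)$ on $\mathcal S$. Lemma 4.4 does not use centring, so uniformly over $\theta+hy\in\mathcal S$,

$$
h^{-2}\big(\widehat\varphi_n(\theta+hy)-\widehat\varphi_n(\theta)\big)=-6y^2+12\mu y+o_{\mathbb P}(1)(1+y^2).
$$

Hence $(\widehat\theta-\theta)/h\to\mu$ and $\sqrt{Nh^3}\,|\widehat\theta-\theta|\to\infty$ in probability.

## 6. Conclusion

Under the corrected hypotheses of Section 3, the conditional mode estimator has the normal limit announced by ARK. With its own undersmoothing condition, so does the conditional density estimator. The passage from the density to the mode needs no new probabilistic estimate: the pointwise bounds of Lemma 4.3, integrated against $(1+s^2)^{-1}$, control the stochastic error on the whole search set. This is why a Lipschitz kernel is smooth enough and no logarithm appears in the bandwidth condition.

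## REFERENCES

Akkal, F., Rabhi, A. and Keddani, L. (2021). Some asymptotic properties of conditional density function for functional data under random censorship, Applications and Applied Mathematics, Vol. 16, No. 1, pp. 12–42.

Chaouch, M., Laïb, N. and Ould-Saïd, E. (2016). Nonparametric M-estimation for right censored regression model with stationary ergodic data, arXiv:1605.00015.

Eddy, W.F. (1980). Optimum kernel estimators of the mode, Annals of Statistics, Vol. 8, No. 4, pp. 870–882.

Ezzahrioui, M. and Ould-Saïd, E. (2008). Asymptotic normality of a nonparametric estimator of the conditional mode function for functional data, Journal of Nonparametric Statistics, Vol. 20, pp. 3–18.

Gill, R.D. (1980). *Censoring and Stochastic Integrals*, Mathematical Centre Tracts 124, Amsterdam: Mathematisch Centrum.

Hall, P. and Heyde, C.C. (1980). *Martingale Limit Theory and Its Application*, New York: Academic Press.

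Kaplan, E.L. and Meier, P. (1958). Nonparametric estimation from incomplete observations, Journal of the American Statistical Association, Vol. 53, pp. 457–481.

Khardani, S., Lemdani, M. and Ould-Saïd, E. (2010). Some asymptotic properties for a smooth kernel estimator of the conditional mode under random censorship, Journal of the Korean Statistical Society, Vol. 39, pp. 455–469.

Kim, J. and Pollard, D. (1990). Cube root asymptotics, Annals of Statistics, Vol. 18, pp. 191–219.

Laïb, N. and Louani, D. (2010). Nonparametric kernel regression estimation for functional stationary ergodic data: Asymptotic properties, Journal of Multivariate Analysis, Vol. 101, pp. 2266–2281.

Ling, N., Liu, Y. and Vieu, P. (2016). Conditional mode estimation for functional stationary ergodic data with responses missing at random, Statistics, Vol. 50, No. 5, pp. 991–1013.

Parzen, E. (1962). On estimation of a probability density function and mode, Annals of Mathematical Statistics, Vol. 33, pp. 1065–1076.

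Pollard, D. (1985). New ways to prove central limit theorems, Econometric Theory, Vol. 1, pp. 295–313.

Romano, J.P. (1988). On weak convergence and optimality of kernel density estimates of the mode, Annals of Statistics, Vol. 16, pp. 629–647.

Yamasaki, R. and Tanaka, T. (2023). Optimal kernel for kernel-based modal statistical methods, arXiv:2304.10046.
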